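\documentclass{article}
\usepackage{amsthm,amssymb,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=2.3cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Prbb}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tF}{\widetilde F}
\newcommand{\locus}{\textsc{Locus}}

\title{A Short Counting Proof of Conditional Coverage\\
for the \locus{} Loss-Quantile Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bound on the loss of a predictor is most useful when it holds at the input
under consideration. Barreto et al.\ show that their \locus{} score has this
property in the limit: its coverage, given the input and all calibration data,
converges in probability to the nominal level. We give a two-paragraph proof of
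this theorem, which counts calibration scores at two fixed loss levels. It uses
no uniform law of large numbers, no distribution theory for order statistics and
no continuity theorem for quantiles. It also removes the hypothesis of a unique
quantile and gives a rate. The same count yields the finite-sample coverage and
flagging guarantees by the classical rank argument. Finally, we derive the
guarantee for the tuned flagging threshold from Hoeffding's inequality alone.
\end{abstract}

\section{Introduction}\label{sec:intro}

Whoever acts on a prediction needs to know how costly that particular prediction
may be. Conformal calibration provides loss bounds that are valid on average over
inputs. Reading such a bound as a loss quantile at one input takes a further
argument, because the calibration points are located at other inputs and are
scored by an imperfect model.

Formally, let $g$ be a fixed predictor, $L$ a loss function, and $Z=L(g(X),Y)$.
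The \locus{} method of \citet{barreto2026} fits a conditional CDF
$\tF(\cdot\mid x)$ for $Z$ on one part of a sample $D$, calibrates a level $t$ on
the other part, and reports $U_\alpha(x)=\tF^{-1}(t\mid x)$. Their Theorem~2 says
that, when $\tF$ is consistent,
\[
  \Prbb\bigl(Z\le U_\alpha(x)\mid X=x,\;D\bigr)\xrightarrow{\Prbb}1-\alpha .
\]
We take this as their main theorem: it is what makes $U_\alpha$ a loss-quantile
score, and it is the one result in their main text with a long proof. That proof
first shows that the CDF of the calibration scores converges uniformly. It then
passes to the empirical CDF by the Glivenko--Cantelli theorem, inverts it to find
the limit of $t$, inverts $\tF$ to find the limit of $U_\alpha(x)$, and maps the
result back to a probability.

\paragraph{Our approach: counting at a fixed loss level.}
To decide on which side of $U_\alpha(x)$ a number $z$ lies, it is enough to count
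the calibration scores below $\tF(z\mid x)$. For fixed $z$, all but a vanishing
fraction of these comparisons come out as they would under the true model. Under
the true model they are independent coin tosses with success probability
$\Prbb(Z\le z\mid X=x)$. Choosing one $z$ for which this probability is slightly
below $1-\alpha$, and one for which it is slightly above, traps $U_\alpha(x)$
between the two.

\subsection{Novelty and Contributions}

\begin{itemize}
\item \textbf{A shorter proof of the main theorem.}
One first-moment estimate, used at two points, replaces the chain of limits
described above (Theorem~\ref{thm:cond}). Its ingredients are the probability
integral transform, the variance of a binomial variable and Markov's inequality.

\item \textbf{Fewer hypotheses, and a rate.}
The true quantile need not be unique. The fitted CDF may have jumps and flat
pieces, and the scores may be tied, with no extra cases in the proof. The same
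estimate gives the finite-sample bound \eqref{eq:rate}.

\item \textbf{Threshold tuning without empirical process theory.}
The other long proof of \citet{barreto2026}, that of their Theorem~5, combines
McDiarmid's inequality, a Vapnik--Chervonenkis bound and the
Dvoretzky--Kiefer--Wolfowitz inequality. We use only Hoeffding's inequality and a
union bound, and we allow smaller safety margins (Theorem~\ref{thm:tune}).
\end{itemize}

For completeness we also prove marginal validity and loss control
(Theorems~\ref{thm:marg} and~\ref{thm:flag}), with the conventions they need made
explicit. For these two results the classical rank argument is already a few lines
long, and we do not claim to improve on it.

\subsection{Relation to Other Work}

Earlier proofs of related statements fall into two groups, according to whether
they condition on the calibration data. We discuss both and then list the ideas we
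borrow.

\vspace{2mm}
\textbf{Coverage given the calibration data.}
\citet{izbicki2020} follow a route similar to that of \citet{barreto2026}. Three
lemmas set aside badly estimated scores, locate an order statistic and invert the
fitted CDF, the last under a lower bound on the density.
\citet[Appendix~B.8]{plassier2025} treat a different score using the law of a
uniform order statistic. The closest recent result is that of
\citet[Lemmas~2 and~3]{laplante2026}, who compares the conditional and marginal
laws of the score in Kolmogorov distance and then places the conformal set between
two oracle sets. That bound has sharper tails than \eqref{eq:rate}, but it assumes
a continuous fitted CDF, a strictly increasing true CDF and no ties. Our proof
does not study the law of the estimated scores or of their order statistics.

\vspace{2mm}
\textbf{Coverage averaged over the calibration data.}
\citet{chernozhukov2021}, \citet{cabezas2025}, \citet{zou2026} and
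\citet[Theorem~2]{laplante2026} control coverage given the test input, with the
calibration scores integrated out. Some of these arguments are short. Their
conclusion, however, concerns the mean of the random coverage in
Theorem~\ref{thm:cond}, and does not by itself show that this coverage
concentrates.

\vspace{2mm}
\textbf{Borrowed ideas.}
Up to normalization and tie-breaking, our count is the split conformal predictive
distribution of \citet{vovk2019}, who study its convergence when the base model is
the true one. Comparing indicators of estimated and oracle scores is a standard
device, used uniformly in the threshold by \citet{chernozhukov2021}. Trapping a
sample quantile between two fixed points is the textbook proof of its consistency
\citep[Section~2.3]{serfling1980}. Our contribution is to combine these steps
directly on the loss scale, where no uniformity and no intermediate limit is
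needed. The rank argument comes from the conformal literature
\citep{vovk2005,lei2018}. The proof of Theorem~\ref{thm:tune} is a sample
compression argument in the style of \citet{littlestone1986}, applied after the
usual linearization of a conditional risk \citep[see, e.g.,][]{angelopoulos2021}.

\section{Methodology}\label{sec:method}

Let $D$ consist of $n$ i.i.d.\ copies of $(X,Z)$, independent of the test pair
$(X,Z)$ itself. Write $F(\cdot\mid x)$ for the true conditional CDF of $Z$ given
$X=x$, with $F(-\infty\mid x)=0$ and $F(+\infty\mid x)=1$.
Theorems~\ref{thm:marg}--\ref{thm:flag} are numbered as in \citet{barreto2026}.
All proofs are in Appendix~\ref{app:proofs}.

\subsection{The calibrated loss bound as a count}

\subsubsection*{Step 1: Split and fit}
Divide $D$ into parts $D_1$ and $D_2=\{(X_i,Z_i)\}_{i=1}^m$ of fixed sizes, with
$m\ge1$. From $D_1$, build a CDF $\tF(\cdot\mid x)$ for each $x$ by any measurable
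procedure. Auxiliary randomness, such as posterior draws, is regarded as part of
$D_1$.

\subsubsection*{Step 2: Calibrate}
Compute the scores $W_i:=\tF(Z_i\mid X_i)$ and set
$k:=\lceil(1-\alpha)(m+1)\rceil$, where $\alpha\in(0,1)$. Let $t$ be the $k$-th
smallest score, or $t:=1$ if $k=m+1$. The \locus{} bound is
\begin{equation}\label{eq:U}
  U_\alpha(x):=\sup\{z\in\mathbb R:\tF(z\mid x)\le t\}\in[-\infty,+\infty].
\end{equation}
\citet{barreto2026} write $\tF^{-1}(t\mid x)$ without specifying the inverse, and
use the equivalence $\tF(z\mid x)\le t\iff z\le U_\alpha(x)$, which forces
\eqref{eq:U}. The main theorem also holds for the usual left inverse
(Remark~\ref{rem:conv}).

\subsubsection*{Step 3: Count}
Define
\[
  R(x,z):=\sum_{i=1}^m\1\{W_i<\tF(z\mid x)\}.
\]
By the definition of $t$, we have $R(x,z)<k$ exactly when $\tF(z\mid x)\le t$.
Since $\tF(\cdot\mid x)$ is nondecreasing,
\begin{equation}\label{eq:count}
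  R(x,z)<k\ \Longrightarrow\ z\le U_\alpha(x),
  \qquad\qquad
  R(x,z)\ge k\ \Longrightarrow\ U_\alpha(x)\le z .
\end{equation}
If $\tF(\cdot\mid x)$ is continuous at $z$, the last inequality is strict, because
$\tF(\cdot\mid x)$ then exceeds $t$ slightly to the left of $z$ as well.

\paragraph{Interpretation of $R(x,z)$: a rank and a frequency.}
At the random test pair, the count is a rank among exchangeable scores. This gives
the marginal guarantee.

\begin{theorem}[Marginal validity]\label{thm:marg}
For every fitted model, $\Prbb\bigl(Z\le U_\alpha(X)\bigr)\ge1-\alpha$. Suppose
also that, almost surely, the calibration and test scores are distinct and
$\tF(\cdot\mid X)$ is continuous at $Z$. Then
\[
  \Prbb\bigl(Z\le U_\alpha(X)\bigr)<1-\alpha+\frac1{m+1}.
\]
\end{theorem}

The continuity condition is automatic for the two constructions of
\citet{barreto2026}, which are mixtures and pointwise quantiles of CDFs with
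densities. For an arbitrary fitted model it cannot be omitted
(Section~\ref{sec:examples}).

At a fixed pair $(x,z)$, the frequency $R(x,z)/m$ estimates $F(z\mid x)$. Its
accuracy depends on the model error
\[
  \Delta(x):=\sup_{z\in\mathbb R}\bigl|\tF(z\mid x)-F(z\mid x)\bigr|.
\]
Assumption~\ref{ass:main} (Appendix~\ref{app:proofs}) asks that this error vanish
in probability, both at a random input and at the target input $x$, and that the
true conditional CDFs be continuous. It is the assumption of \citet{barreto2026}
without their requirement of a unique quantile.

\begin{theorem}[Asymptotic conditional coverage]\label{thm:cond}
If Assumption~\ref{ass:main} holds at $x$, then, as $n\to\infty$,
\[
  C_n(x):=\Prbb\bigl(Z\le U_\alpha(x)\mid X=x,\;D\bigr)
  \xrightarrow{\Prbb}1-\alpha .
\]
\end{theorem}

The proof also shows (Remark~\ref{rem:rate}) that, for every $\varepsilon>2/m$,
\begin{equation}\label{eq:rate}
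  \Prbb\bigl(|C_n(x)-(1-\alpha)|>\varepsilon\bigr)
  \le\frac{2\rho_n}{\varepsilon-2/m},
  \qquad
  \rho_n:=2\E\bigl[\Delta(X)+\Delta(x)\bigr]+\frac1{2\sqrt m}.
\end{equation}
Thus the coverage error is at most of the order of the mean model error plus
$m^{-1/2}$.

\subsection{Flagging rules}

Given a loss tolerance $\tau\in\mathbb R$, the default rule accepts a prediction
when $U_\alpha(x)\le\tau$. Marginal validity limits how often an accepted
prediction exceeds the tolerance.

\begin{theorem}\label{thm:flag}
For every fitted model, $\Prbb\bigl(Z>\tau,\;U_\alpha(X)\le\tau\bigr)\le\alpha$.
\end{theorem}

Theorem~\ref{thm:cond} describes the decision at a single input, since
$C_n(x)=F(U_\alpha(x)\mid x)$. If $F(\tau\mid x)>1-\alpha$, then with probability
tending to one $C_n(x)<F(\tau\mid x)$, so $U_\alpha(x)<\tau$ and $x$ is accepted.
If $F(\tau\mid x)<1-\alpha$, the inequalities reverse and $x$ is flagged.
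Appendix~\ref{app:tune} treats an acceptance threshold chosen on validation data.

\section{Examples}\label{sec:examples}

Two examples explain the conventions in Theorem~\ref{thm:marg}. Write
$U^-_\alpha(x):=\inf\{z:\tF(z\mid x)\ge t\}$ for the left inverse.

\paragraph{With ties, the left inverse can fail to cover.}
Let $\tF(\cdot\mid x)$ be the uniform CDF on $(0,1)$, and let $Z$ be uniform on
$(2,3)$. All scores equal $1$, so $t=1$ and $U^-_\alpha\equiv1$, which has coverage
zero. Definition \eqref{eq:U} gives $U_\alpha\equiv+\infty$.

\paragraph{With jumps, distinct scores do not give the upper bound.}
Let $X$ be uniform on $(0,1)$ and $Z=0$. Let $\tF(\cdot\mid x)$ put mass $x$ at $0$
and mass $1-x$ at $1$. The scores $W_i=X_i$ are almost surely distinct and
positive, and both inverses are then nonnegative. The coverage is therefore $1$,
which exceeds $1-\alpha+1/(m+1)$ once $m+1>1/\alpha$.

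\section{Final Remarks}

Both coverage guarantees of \locus{} are statements about the count $R$. Symmetry
controls it at the test pair, and a binomial variance controls it at a fixed pair.
The conditional proof is short because it only places $U_\alpha(x)$ between two
points whose coverage is known. It never needs $U_\alpha(x)$ to converge, which is
also why the true quantile need not be unique.

\appendix

\section{Distribution-free threshold tuning}\label{app:tune}

Let $(X'_j,Z'_j)$, $j=1,\dots,N$, be further i.i.d.\ copies of $(X,Z)$, independent
of $D$ and of the test pair, and put $u_j:=U_\alpha(X'_j)$. Fix
$\eta,\delta\in(0,1)$ and a finite set $\Lambda\subset\mathbb R$. For
$\lambda\in\Lambda$, let
\[
  q(\lambda):=\Prbb\bigl(Z>\tau\mid U_\alpha(X)\le\lambda,\;D\bigr),
\]
with $q(\lambda):=0$ if acceptance has probability zero given $D$. Let
\[
  \widehat G(\lambda):=\frac1N\sum_{j=1}^N\1\{u_j\le\lambda\},
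  \qquad
  \widehat H(\lambda):=\frac1N\sum_{j=1}^N\1\{u_j\le\lambda,\;Z'_j>\tau\}.
\]
Given margins $\varepsilon_G$ and $\varepsilon_H$, call $\lambda$ \emph{feasible} if
\[
  \widehat G(\lambda)>\varepsilon_G
  \qquad\text{and}\qquad
  \widehat H(\lambda)+\varepsilon_H
  \le\eta\bigl(\widehat G(\lambda)-\varepsilon_G\bigr).
\]

\begin{theorem}\label{thm:tune}
Let $N\ge2$, $\varepsilon_G\ge1/N$ and
$\varepsilon_H\ge\sqrt{\log(N/\delta)/(2N)}$. With probability at least $1-\delta$,
every feasible $\lambda\in\Lambda$ satisfies $q(\lambda)\le\eta$.
\end{theorem}

Theorem~5 of \citet{barreto2026} is this conclusion for the largest feasible
threshold (nothing is accepted if there is none), with
\[
  \varepsilon_G=\sqrt{\frac{\log(4/\delta)}{2N}},
  \qquad
  \varepsilon_H=2\sqrt{\frac{\log(2(N+1))}{N}}+\varepsilon_G .
\]
For $N\ge2$ these margins qualify, since $N\varepsilon_G\ge\sqrt{N\log2}>1$ and
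$2N\varepsilon_H^2\ge8\log(2(N+1))+\log(4/\delta)\ge\log(N/\delta)$. For $N=1$ they
give $\varepsilon_H>1$, so no threshold is feasible and there is nothing to prove.

\section{Proofs and Additional Remarks}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:marg}]
Put $W_0:=\tF(Z\mid X)$. Call $j\in\{0,\dots,m\}$ \emph{low} if fewer than $k$ of
$W_0,\dots,W_m$ are strictly below $W_j$. At least $k$ indices are low, and exactly
$k$ if there are no ties. The scores are i.i.d.\ given $D_1$, so all indices are
equally likely to be low. Hence $\Prbb(R(X,Z)<k)\ge k/(m+1)$, with equality when
ties have probability zero. By \eqref{eq:count}, the event $R(X,Z)<k$ implies
$Z\le U_\alpha(X)$, and is equivalent to it when $\tF(\cdot\mid X)$ is continuous at
$Z$. Finally, $1-\alpha\le k/(m+1)<1-\alpha+1/(m+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flag}]
The event implies $Z>U_\alpha(X)$, which has probability at most $\alpha$ by
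Theorem~\ref{thm:marg}.
\end{proof}

\begin{assumption}[Conditions at the target input $x$]\label{ass:main}
As $n\to\infty$, we have $m\to\infty$, and:
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item $\Delta(X)\xrightarrow{\Prbb}0$, where $X$ is independent of $D_1$;
\item $\Delta(x)\xrightarrow{\Prbb}0$;
\item $F(\cdot\mid x')$ is continuous for $x'=x$ and for $P_X$-almost every $x'$.
\end{enumerate}
\end{assumption}

We use the probability integral transform: a continuous CDF, evaluated at a random
variable having that CDF, is uniform on $(0,1)$.

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Fix $z\in\mathbb R$ and put $s:=F(z\mid x)$, $V_i:=F(Z_i\mid X_i)$ and
$e_i:=\Delta(X_i)+\Delta(x)$. By (A3), the $V_i$ are i.i.d.\ uniform, and $V_i$
remains uniform given $(D_1,X_i)$, which determines $e_i$. The numbers
$W_i-\tF(z\mid x)$ and $V_i-s$ differ by at most $e_i$. They are therefore both
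positive or both negative unless $|V_i-s|\le e_i$, an event of probability at most
$2\E e_i=2\E e_1$. Hence
\begin{equation}\label{eq:key}
  \E\Bigl|\frac{R(x,z)}m-s\Bigr|
  \;\le\;2\E e_1+\E\Bigl|\frac1m\sum_{i=1}^m\1\{V_i<s\}-s\Bigr|
  \;\le\;2\E e_1+\frac1{2\sqrt m}\;=\;\rho_n,
\end{equation}
because the average has mean $s$ and variance at most $1/(4m)$. Since
$0\le e_1\le2$, (A1) and (A2) give $\rho_n\to0$. Thus
$R(x,z)/m\xrightarrow{\Prbb}F(z\mid x)$.

Now let $0<\varepsilon<\min(\alpha,1-\alpha)$. By (A3), choose $z_-$ and $z_+$ with
$F(z_\pm\mid x)=1-\alpha\pm\varepsilon$. Since $k/m\to1-\alpha$, with probability
tending to one we have $R(x,z_-)<k\le R(x,z_+)$. On this event, \eqref{eq:count}
gives $z_-\le U_\alpha(x)\le z_+$. The test pair is independent of $D$, so
$C_n(x)=F(U_\alpha(x)\mid x)$, and this lies within $\varepsilon$ of $1-\alpha$.
\end{proof}

\begin{remark}[Rate and quantile convergence]\label{rem:rate}
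We have $0<k/m-(1-\alpha)<2/m$. By \eqref{eq:key} and Markov's inequality, each of
the events $R(x,z_-)\ge k$ and $R(x,z_+)<k$ has probability at most
$\rho_n/(\varepsilon-2/m)$ when $\varepsilon>2/m$. If a level
$1-\alpha\pm\varepsilon$ lies outside $(0,1)$, the deviation on that side is
impossible. This proves \eqref{eq:rate}. If $F(\cdot\mid x)$ takes the value
$1-\alpha$ at a single point $z_0$, then taking $z_\pm=z_0\pm\varepsilon$ in the
proof gives $U_\alpha(x)\xrightarrow{\Prbb}z_0$. This is the limit used in
Theorem~4 of \citet{barreto2026}.
\end{remark}

\begin{remark}[Other conventions]\label{rem:conv}
The proof of Theorem~\ref{thm:cond} works for any $k$ with $k/m\to1-\alpha$,
including the uncorrected index $\lceil(1-\alpha)m\rceil$. It also covers the left
inverse $U^-_\alpha\le U_\alpha$. Indeed, \eqref{eq:key} holds with the same proof
for $R'(x,z):=\sum_i\1\{W_i\le\tF(z\mid x)\}$. For large $m$ we have $k\le m$, and
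then $R'(x,z_-)<k$ implies $\tF(z_-\mid x)<t$, so $z_-\le U^-_\alpha(x)$.
When ties have probability zero, Theorems~\ref{thm:marg} and~\ref{thm:flag} hold
for $U^-_\alpha$ too. In that case the law of $W_0$ given $D_1$ has no atoms, so
$W_0\ne t$ almost surely, and $W_0<t$ implies $Z\le U^-_\alpha(X)$.
\end{remark}

The last proof uses the inequality of \citet{hoeffding1963}: if $S$ is a sum of $r$
independent variables, each confined to an interval of length one, then
$\Prbb(S\le\E S-a)\le\exp(-2a^2/r)$ for $a>0$.

\begin{proof}[Proof of Theorem~\ref{thm:tune}]
Condition on $D$, and put
\[
  \xi_j(\lambda):=\bigl(\1\{Z'_j>\tau\}-\eta\bigr)\1\{u_j\le\lambda\}
  \in[-\eta,1-\eta].
\]
Call $\lambda\in\Lambda$ \emph{bad} if $q(\lambda)>\eta$, that is, if
$\E\xi_j(\lambda)>0$. Let $\lambda_i$ be the smallest bad threshold that is at least
$u_i$. Let $B_i$ be the event that $\lambda_i$ exists and
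$\sum_{j\ne i}\xi_j(\lambda_i)\le-N\varepsilon_H$. Given $u_i$, the threshold
$\lambda_i$ is fixed, and the $N-1$ summands are independent with positive mean.
Hoeffding's inequality gives $\Prbb(B_i)\le\exp(-2N\varepsilon_H^2)\le\delta/N$.

Suppose that some bad $\lambda$ is feasible. Then $\widehat G(\lambda)>0$, so there
is a largest validation score $u_i\le\lambda$. Since $u_i\le\lambda_i\le\lambda$, the
thresholds $\lambda_i$ and $\lambda$ accept the same validation points. Therefore
\[
  \sum_{j\ne i}\xi_j(\lambda_i)
  =N\bigl(\widehat H(\lambda)-\eta\widehat G(\lambda)\bigr)-\xi_i(\lambda)
  \le-N\varepsilon_H-N\eta\varepsilon_G+\eta
  \le-N\varepsilon_H ,
\]
and $B_i$ occurs. The union of $B_1,\dots,B_N$ has probability at most $\delta$.
\end{proof}

\end{document}
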